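\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\MS}{\mathrm{MS}}

\title{Efficiency in event study settings with one unit per group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Strong parallel trends assumptions overidentify staggered difference-in-differences (DID) designs, but existing efficiency results require large treatment groups or a common error covariance. We show that the efficiency bound can be approached when each group is a single unit with its own unknown variance and serial correlation. We take units to be independent. The shocks to outcome changes are stationary and finitely dependent and, once standardized, have bounded densities, exponential tails and spectra bounded away from zero. If the units of interest have $m$ pre-treatment changes and $m$ exceeds a constant, our estimator is unbiased and its mean squared error is at most $1+C/m$ times that of infeasible generalized least squares. The constant $C$ does not depend on the numbers of units, periods or restrictions, on the adoption dates, on the weighted average of effects being estimated, or on how unequal the variances are. No estimator can guarantee a factor below $1+2/(m-1)$. We also provide consistent standard errors and, for fixed horizons, an extension that lets each unit lie anywhere between white noise and a random walk.

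\section{Introduction}

Researchers who use DID methods with variation in treatment timing must choose a parallel trends assumption (PTA). Marcus and Sant'Anna (2021) (henceforth M\&S) show that this choice trades robustness against efficiency. A PTA that covers all groups and periods is overidentifying, and the generalized method of moments (GMM) turns its extra restrictions into precision. Chen, Sant'Anna and Xie (2025) derive the corresponding efficiency bounds in closed form and allow for covariates.

These results hold the number of periods fixed and let every group grow. Many applications look very different. In the study of the Clean Water Act in M\&S, 19 treated states form 16 groups. Their GMM problem has 780 moments for 759 state-year observations, and they set it aside in favor of simpler estimators. A group with one unit has no within-group variation from which to estimate a covariance matrix. The unit's own history does not reveal its errors either, because that history also contains unrestricted time effects. It is therefore unclear whether the efficiency promised by a strong PTA can be obtained in such designs.

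In this paper, we show that it can, and that the loss is governed by the length of the pre-treatment period. We assume that units are independent and that the shocks to each unit's outcome changes are stationary and $q$-dependent. After standardization, the shocks have bounded densities, exponential tails and spectra bounded away from zero. They need not be Gaussian or symmetric, their autocorrelations may differ across units, and their variances are arbitrary. Treatment effects are unrestricted.

Let $V^*$ be the variance of the generalized least squares (GLS) estimator that knows every unit's covariance matrix, and suppose that the units of interest have $m$ pre-treatment changes. Theorem~\ref{thm:main} gives, for $m$ above a constant, an unbiased estimator with
\[
\E(\widehat\theta-\theta)^2\le(1+C/m)\,V^*.
\]
This is a finite-sample bound, and $C$ depends only on $q$ and on the regularity bounds just described. The number of units may be two or arbitrarily large relative to $m$, and there may be almost as many overidentifying restrictions as observations. The order $1/m$ cannot be improved by any estimator (Proposition~\ref{prop:lower}).

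The lower bound on the spectra cannot simply be dropped: without it, no estimator stays within a constant factor of $V^*$ at all horizons (Proposition~\ref{prop:floor}). At any fixed horizon, however, the bound is still approached when each unit has its own unknown mix of permanent and transitory shocks (Proposition~\ref{prop:ridge}). For Gaussian, serially uncorrelated changes, we also give a simple reweighting of the not-yet-treated estimator of M\&S whose guarantee has explicit constants (Proposition~\ref{prop:simple}).

Our results relate to several strands of work. Borusyak, Jaravel and Spiess (2024) and Harmon (2024) find the efficient DID estimators for homoskedastic white noise and random walk errors, respectively. Hansen (2007) and Hausman and Kuersteiner (2008) study feasible GLS with a covariance that is common to all units. Chaudhuri (2026) finds the most precise estimator within a parsimonious working model, with many units and a fixed number of periods. Weighting by many estimated variances goes back to Neyman and Scott (1948); see also Fuller and Rao (1978) and Carroll and Cline (1988). That literature relies on replicated observations with a common mean, which unrestricted time effects rule out.

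Technically, the closest papers are Chierichetti et al.\ (2014) and Compton and Valiant (2024), who estimate a common mean from spherical Gaussian vectors with unknown, unequal variances. Up to logarithmic factors, their multivariate results match an oracle that is denied its most precise observation. We borrow from this work the use of pairwise distances and the device of leaving out the best unit. We also use the three-instrument variance estimator of Grubbs (1948) and, like Altonji and Segal (1996), estimate the weights on separate data. To our knowledge, a guarantee relative to the full oracle that tends to one, involves no function of the number of units, and allows unit-specific serial correlation is new.

Section~\ref{sec:frame} sets up the problem, and Section~\ref{sec:limits} shows what no estimator can do. Section~\ref{sec:main} presents the main estimator, Section~\ref{sec:simple} presents the simpler one, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

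\section{Difference-in-differences with one unit per group}\label{sec:frame}

\subsection{Framework}

We observe $n$ units in periods $0,1,\dots,T$. Adoption dates are treated as fixed. Let $Y_{it}(1)$ and $Y_{it}(0)$ be the potential outcomes, and write $X_{it}=Y_{it}-Y_{i,t-1}$ and $X_{it}(0)=Y_{it}(0)-Y_{i,t-1}(0)$ for the observed and untreated changes. Units may share an adoption date, but we never assume that they share a distribution, so each unit acts as its own group.

\begin{assumption}[Staggered adoption without anticipation]\label{as:design}
For each $i$ there is $m_i\in\{0,\dots,T\}$ such that $Y_{it}=Y_{it}(0)$ for $t\le m_i$ and $Y_{it}=Y_{it}(1)$ for $t>m_i$. At least one unit has $m_i=T$.
\end{assumption}

\begin{assumption}[Parallel trends for all units and periods]\label{as:pt}
$X_{it}(0)=\lambda_t+\varepsilon_{it}$, where the $\lambda_t$ are unrestricted constants and $\E\varepsilon_{it}=0$.
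\end{assumption}

Fix a known integer $q\ge0$ and a constant $\kappa\ge1$, which need not be known. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

\begin{assumption}[Errors]\label{as:err}
The processes $(\varepsilon_{it})_{t\in\mathbb Z}$ are independent across $i$. Each is covariance stationary with variance $\sigma_i^2>0$, and $(\varepsilon_{is})_{s\le t}$ is independent of $(\varepsilon_{is})_{s>t+q}$ for every $t$. Each $\varepsilon_{it}/\sigma_i$ has a density bounded by $\kappa$, and $\|\varepsilon_{it}/\sigma_i\|_p\le\kappa p$ for all $p\ge1$.
\end{assumption}

Let $f_i(\omega)=\sum_{|l|\le q}\E[\varepsilon_{it}\varepsilon_{i,t+l}]\cos(l\omega)$ be the spectrum of unit $i$. Note that $f_i\le(2q+1)\sigma_i^2$.

\begin{assumption}[Spectral floor]\label{as:floor}
$f_i(\omega)\ge\sigma_i^2/\kappa$ for all $i$ and $\omega$.
\end{assumption}

Assumption~\ref{as:pt} is the strongest PTA in M\&S, applied to groups of size one. If every unit is eventually treated, Assumption~\ref{as:design} holds after ending the panel just before the last adoption. Assumption~\ref{as:err} ties a unit's future covariances to its past ones and places no restriction on the ratios $\sigma_i/\sigma_j$. It allows outcome levels that combine a random walk with moving-average noise. In that case, Assumption~\ref{as:floor} holds if permanent shocks account for at least a share $1/\kappa$ of the variance of each unit's changes. We relax it in Section~\ref{sec:ridge}.

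\subsection{Parameters of interest and the efficiency bound}

Every linear combination of the effects $Y_{it}(1)-Y_{it}(0)$ on treated observations can be written as
\[
\theta=\sum_{i,t}v_{it}\{X_{it}-X_{it}(0)\},\qquad v_{it}=0\text{ for }t\le m_i,
\]
with known weights $v$. For instance, the effect on unit $i$ in period $t$ has $v_{is}=1$ for $m_i<s\le t$. The sample versions of group-time effects, event-study parameters and overall averages all have this form. We say that $\theta$ \emph{has $m$ pre-trends} if $v\ne0$ and only units with $m_i\ge m$ receive weight. Other units may adopt earlier.

Let $\cC_t=\{i:m_i\ge t\}$ be the units not yet treated in period $t$. The PTA supplies $\sum_t(|\cC_t|-1)$ overidentifying restrictions. A linear estimator $\sum_{i,t}W_{it}X_{it}$ is unbiased for all time effects and treatment effects exactly when $W$ belongs to
\[
\cW(v)=\Big\{W:\ W_{it}=v_{it}\text{ for }t>m_i,\quad \sum_iW_{it}=0\text{ for all }t\Big\}.
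\]
Its error is then $\sum_{i,t}W_{it}\varepsilon_{it}$. With $\Sigma_i$ the covariance matrix of $(\varepsilon_{i1},\dots,\varepsilon_{iT})$, define
\begin{equation}\label{eq:bound}
Q(W)=\sum_iW_i'\Sigma_iW_i,\qquad V^*=\min_{W\in\cW(v)}Q(W),
\end{equation}
and let $W^*$ be the minimizer. Thus $V^*$ is the variance of infeasible GLS. If effects are nonrandom and each unit is replaced by $k$ independent copies, efficient GMM has asymptotic variance $V^*/k$ as $k\to\infty$. In this sense $V^*$ is the semiparametric bound of Chamberlain (1987) and M\&S, evaluated at one unit per group.

\section{Can the bound be reached without large groups?}\label{sec:limits}

\subsection{Why do the usual procedures fail?}

Consider one treated unit and several comparison units. An estimator with fixed weights must use some comparison unit. If that unit's variance grows, the estimator's variance diverges while $V^*$ stays bounded. Efficient GMM is not available, since within-group sample covariances are zero.

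A natural alternative is to remove period means from the pre-treatment changes and weight each unit by its inverse residual variance. This also fails. A very noisy unit enters every residual through the period means, so in the limit its residual variance is only $(n-1)^2$ times that of the others. It keeps a nonvanishing weight, and the ratio to $V^*$ is again unbounded.

\subsection{How much must every estimator lose?}

The next two results apply to all estimators, including nonlinear and biased ones.

\begin{proposition}\label{prop:lower}
Fix $m\ge0$ and let $T=m+1$. Suppose that one unit is first treated in period $T$, that $\theta$ is its effect, and that the other units are untreated. Suppose that an estimator satisfies $\E(\widehat\theta-\theta)^2\le R\,V^*$ for every $n$ and every model obeying Assumptions~\ref{as:design}--\ref{as:floor} with Gaussian errors and $q=0$. If $m\ge2$, then $R\ge1+2/(m-1)$. If $m\le1$, no finite $R$ is possible.
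\end{proposition}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

This factor is the classical efficiency loss in the weighted-mean problem of Neyman and Scott (1948). In this design the oracle gives no weight to pre-treatment changes, so $V^*$ does not depend on $m$. Parallel pre-trends are valuable here only because they reveal the weights, a benefit that the efficiency bound does not record.

\begin{proposition}\label{prop:floor}
Fix $m\ge0$ and drop Assumption~\ref{as:floor}. Take three units, one first treated in period $m+1$ and two never treated, and let $\theta$ be the effect in period $T$. There is $c_m>0$ such that, for every $T>m$ and every estimator, some Gaussian model with $q=1$ has $\E(\widehat\theta-\theta)^2\ge c_mT\,V^*$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The difficulty is that two comparison units may drift apart too slowly for the pre-treatment data to show which of them tracks the treated unit.

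\section{Using pre-treatment periods to estimate the weights}\label{sec:main}

\subsection{The estimator and its efficiency}

Let $d=\lfloor m/(10q+6)\rfloor$ and $T_0=5d(2q+1)$. Take the $5d$ dates $1,\,1+(2q+1),\,1+2(2q+1),\dots$ and split them into five consecutive batches $B_1,\dots,B_5$ of size $d$. Units with $m_i<T_0$ are set aside and get zero weight. The steps below refer to the remaining units.

For a series $Z$, let $\MS_k(Z)=d^{-1}\sum_{t\in B_k}Z_t^2$. For two series, let
\begin{equation}\label{eq:cross}
F[Z,Z'](\omega)=\widehat c_0+2\sum_{l=1}^q\widehat c_l\cos(l\omega),\qquad \widehat c_l=\frac1d\sum_{t\in B_5}Z_tZ'_{t+l}.
\end{equation}
Given positive numbers $s=(s_j)$, let $\bar X_I$ be the average of the series $X_j$, $j\in I$, with weights proportional to $1/s_j$. Let $\bar X$ be this average over all units. Finally, let $h(s)$ be the reciprocal of the sum of the $1/s_j$ \emph{after deleting its largest term}.

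\medskip\noindent\textbf{Step 1 (anchors).} Let $\{A,B\}$ be the pair of distinct units that minimizes $\MS_1(X_A-X_B)$. Set $s_i=\MS_2(X_i-X_A)+\MS_2(X_i-X_B)$ for every $i$.

\medskip\noindent\textbf{Step 2 (rough scales).} For $k=3$ and then $k=4$, update all units simultaneously by
\begin{equation}\label{eq:update}
s_i\leftarrow\MS_k(X_i-\bar X)+h(s).
\end{equation}
Then replace each $s_i$ by $\max\{s_i,h(s)\}$. The resulting shares $a_i=s_i^{-1}/\sum_js_j^{-1}$ are at most $1/2$. If the two largest shares sum to more than $7/8$, call those two units a \emph{dominant pair}.

\medskip\noindent\textbf{Step 3 (spectra).} For a unit $i$ outside a dominant pair, list the other units by decreasing share. Let $I$ be the shortest initial segment with total share at least $1/8$, and let $J$ be the remainder. Then $J$ also has share at least $1/8$.\footnote{Either $I$ has share below $1/4$, so that $J$ has share at least $1/4$, or $I$ is a single unit. In the second case $I\cup\{i\}$ has share at most $7/8$, because it is not a dominant pair.} Set
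\[
\widetilde f_i=F[X_i-\bar X_I,\ X_i-\bar X_J].
\]
For a dominant pair $\{k,l\}$, let $J$ contain all other units and let $\widetilde g$ be the positive part of $F[X_k-X_l,X_k-X_l]$. Let $\widetilde f_k$ be $F[X_k-X_l,X_k-\bar X_J]$ truncated pointwise to $[0,\widetilde g]$, or $\widetilde g/2$ if $J$ is empty, and set $\widetilde f_l=\widetilde g-\widetilde f_k$.

For every unit, let $\widehat f_i$ be $\widetilde f_i$ truncated pointwise to $[s_i/d,\,ds_i]$. Let $\widehat\Sigma_i$ have $(t,t')$ entry $(2\pi)^{-1}\int_{-\pi}^{\pi}\widehat f_i(\omega)\cos((t-t')\omega)\,d\omega$.

\medskip\noindent\textbf{Step 4 (GLS).} For each offset $o=0,\dots,d-1$, divide time into blocks by cutting after every period congruent to $o$ modulo $d$. Let $\widehat\Sigma_i^o$ be $\widehat\Sigma_i$ with the entries that link different blocks set to zero. Let $\widehat W^o$ minimize $\sum_iW_i'\widehat\Sigma_i^oW_i$ over $\cW(v)$. Define
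\[
\widehat W=\frac1d\sum_o\widehat W^o,\qquad \widehat\theta=\sum_{i,t}\widehat W_{it}X_{it},\qquad \widehat V=\sum_i\widehat W_i'\widehat\Sigma_i\widehat W_i .
\]

The procedure uses only sample moments, sorting and linear systems. Since $\widehat W$ is linear in $v$, one set of estimated unit-period effects serves every parameter with $m$ pre-trends.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:design}--\ref{as:floor} hold. There are constants $m_0$, depending only on $q$, and $C$, depending only on $q$ and $\kappa$, such that the following hold for every $m\ge m_0$ and every $\theta$ with $m$ pre-trends.

(i) $\E(\widehat\theta-\theta)=0$ and $\E(\widehat\theta-\theta)^2\le(1+C/m)\,V^*$.

(ii) $\E|\widehat V/V^*-1|\le C/\sqrt m$.

(iii) If the errors are Gaussian, then for every $z>0$, with $\Phi$ the standard normal distribution function,
\[
\big|P(|\widehat\theta-\theta|\le z\widehat V^{1/2})-(2\Phi(z)-1)\big|\le Cz/\sqrt m .
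\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Together with Proposition~\ref{prop:lower}, the theorem shows that the smallest worst-case proportional loss relative to $V^*$ is of exact order $1/m$. Parts (ii) and (iii) need no restriction on effect heterogeneity, because $\widehat V$ uses only untreated observations.

Two features of the proof explain why $n$ does not appear. First, when $n$ is very large, the closest pair in Step~1 may consist of noisy units that agree by chance. This is likely only when many units are at least as precise as they are, and in that case averaging those units gives a precise reference series. Second, some units will have badly estimated covariances when $n$ is large. We never require all of the estimates to be accurate at once. The proof uses only moments of each unit's estimation error, together with a bound on the weight that the unit can attract.

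\begin{remark}\label{rem:filter}
Suppose that the errors are Gaussian with $\Sigma_i=\sigma_i^2\Omega$ for a known positive definite $\Omega$. Multiplying each $X_i$ by the inverse of the lower Cholesky factor of $\Omega$ preserves the staggered design, the PTA and $V^*$, and yields $q=0$ and $\kappa=1$. Theorem~\ref{thm:main} therefore also covers Gaussian white noise in levels, or any other known correlation structure, with arbitrary unknown unit variances.
\end{remark}

\subsection{What if some units have no permanent shocks?}\label{sec:ridge}

When a unit's outcome is stationary in levels, $f_i(0)=0$ and Assumption~\ref{as:floor} fails. The next condition allows for this.

\begin{assumption}[Weaker spectral floor]\label{as:weak}
$f_i(\omega)\ge\sigma_i^2(2-2\cos\omega)/\kappa$ for all $i$ and $\omega$.
\end{assumption}

With $\kappa\ge4$, this covers white noise in levels, random walks, and every sum of two such independent components, in proportions that vary freely across units. For $\eta\in(0,1)$, let $\widehat\theta_\eta$ be the estimator above with $\widehat c_0$ replaced by $(1+\eta)\widehat c_0$ in \eqref{eq:cross}.

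\begin{proposition}\label{prop:ridge}
Let Assumptions~\ref{as:design}--\ref{as:err} and \ref{as:weak} hold. Suppose that $\theta$ has $m\ge m_0$ pre-trends and that $v$ vanishes outside $H$ consecutive periods. Then $\E(\widehat\theta_\eta-\theta)=0$ and
\[
\E(\widehat\theta_\eta-\theta)^2\le(1+C_1\eta^{1/5})(1+C_2/m)\,V^*,
\]
where $C_1$ depends only on $(q,\kappa,H)$ and $C_2$ only on $(q,\kappa,\eta)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:other}.\end{proof}

If $\eta\to0$ slowly enough as $m\to\infty$, the factor tends to one, uniformly in $n$, $T$ and the variances. This applies to group-time effects at any fixed horizon. Proposition~\ref{prop:floor} shows that some limit on the horizon is necessary.

\section{A simpler DID estimator with explicit constants}\label{sec:simple}

We have not computed $m_0$ or $C$, and a five-way split is costly in short panels. When changes are serially uncorrelated, a simple estimator has an explicit guarantee.

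For $t>m$, let $c_t=\sum_iv_{it}$. For each $j\in\cC_t$, measure the pre-trend misfit by
\[
S_{jt}=\sum_{s=1}^m\Big(\sum_iv_{it}X_{is}-c_tX_{js}\Big)^2 .
\]
Let the weights $b_{jt}$ be proportional to $1/S_{jt}$ and sum to one over $\cC_t$; they are irrelevant if $c_t=0$. Define
\[
\widetilde\theta=\sum_{t>m}\Big(\sum_iv_{it}X_{it}-c_t\sum_{j\in\cC_t}b_{jt}X_{jt}\Big).
\]
With equal weights this is the estimator in Section~5 of M\&S. Our weights are of the type introduced by Graybill and Deal (1959), with the treated units standing in for the unknown time effects. Let $\Gamma\in(0,1]$ be the largest value, over periods with $c_t\neq0$, of the Herfindahl index $\sum_{j\in\cC_t}\sigma_j^{-4}/(\sum_{j\in\cC_t}\sigma_j^{-2})^2$.

\begin{proposition}\label{prop:simple}
Let Assumptions~\ref{as:design}--\ref{as:err} hold with Gaussian errors and $q=0$, and let $\theta$ have $m\ge5$ pre-trends. Then $\E(\widetilde\theta-\theta)=0$ and
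\[
\frac{\E(\widetilde\theta-\theta)^2}{V^*}\le1+\frac{\max\{4,m\Gamma\}}{m-4}\le2+\frac4{m-4}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:other}.\end{proof}

With $m=20$, for example, the ratio never exceeds $2.25$, and it is at most $1.25$ if $\Gamma\le1/5$. Remark~\ref{rem:filter} applies here as well.

\section{Conclusion}\label{sec:concl}

We have shown that neither small groups nor a large number of restrictions need prevent a researcher from obtaining the efficiency gains of a strong PTA. With independent units and stationary, finitely dependent errors that satisfy our regularity conditions, the unavoidable loss is of order one over the number of parallel pre-trends, whatever the heteroskedasticity. This adds a second element to the trade-off described by M\&S: restrictions on pre-trends can lower the efficiency bound, and they also determine how closely it can be approached. We leave open the sharp value of $C$, whether a finite factor is possible for $m\in\{2,3,4\}$, and the treatment of unknown dependence of infinite range or across units.

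\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}

For a nonrandom $y>0$, write $\xi=\cO(y)$ if for every $p\ge1$ we have $\|\xi\|_p\le C_p\,y$ whenever $d\ge d_p$. Here $C_p$ depends only on $(p,q,\kappa)$ and $d_p$ only on $p$. In particular, all such bounds are uniform over units. Write $\xi\asymp y$ if $\xi=\cO(y)$ and $1/\xi=\cO(1/y)$. These bounds multiply by H\"older's inequality and add by Minkowski's. The final argument uses finitely many values of $p$, and these determine $m_0$. Below, $C$ denotes a constant depending only on $(q,\kappa)$.

At least two units are retained. Label them so that $\sigma_1\le\sigma_2\le\cdots$, and set
\[
\psi(w)=\Big(\sum_{j\ge2}\frac1{\sigma_j^2+w}\Big)^{-1},\qquad h_0=\psi(0),\qquad x_j=\sigma_j^2+h_0 .
\]
Then $h_0\le\sigma_2^2$ and
\begin{equation}\label{eq:h0}
h_0\le\psi(w)\le(1+w/\sigma_2^2)h_0,\qquad \frac1{2h_0}\le\sum_j\frac1{x_j}\le\frac2{h_0}.
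\end{equation}

Call an array $W$ on the retained units \emph{balanced} if $\sum_iW_{it}=0$ for all $t$. Let $N_0(W)=\sum_i\sigma_i^2|W_i|^2$ and $N(W)=\sum_ix_i|W_i|^2$. For balanced $W$, Cauchy--Schwarz gives $h_0|W_1|^2\le\sum_{j\ge2}\sigma_j^2|W_j|^2$, and hence
\begin{equation}\label{eq:norms}
N_0(W)\le N(W)\le3N_0(W).
\end{equation}
A quadratic form written with two arguments denotes the associated bilinear form.

\subsection{The rough scales}

\begin{lemma}\label{lem:batch}
Let $Z$ and $Z'$ be nonzero linear combinations of the series $X_i$, with coefficients that sum to zero and are determined by earlier batches. Let $\nu$ and $\nu'$ be their conditional variances. Conditionally on the earlier batches,
\[
\MS_k(Z)\asymp\nu,\qquad \sup_\omega\big|F[Z,Z']-\E F[Z,Z']\big|=\cO\big(\sqrt{\nu\nu'/d}\,\big).
\]
\end{lemma}
\begin{proof}
The time effects cancel, and the errors in the windows $\{t,\dots,t+q\}$ are independent across the sampled dates $t$. The Marcinkiewicz--Zygmund inequality gives $\|\sum\xi_i\|_p\le C_p(\sum\|\xi_i\|_p^2)^{1/2}$ for independent centered $\xi_i$ and $p\ge2$. Applied across units, it shows that $Z_t=\cO(\sqrt\nu)$, so $\MS_k(Z)=\cO(\nu)$. Applied across dates, it gives the second claim.

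Rudelson and Vershynin (2015) show that if independent variables $\xi_i$ have densities bounded by $\kappa$ and $\sum\alpha_i^2=1$, then $\sum\alpha_i\xi_i$ has density bounded by $\sqrt2\kappa$. The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. Therefore $P(\MS_k(Z)\le u\nu)\le(4\pi e\kappa^2u)^{d/2}$, which bounds the $p$th moment of $\nu/\MS_k(Z)$ when $d\ge4p$.
\end{proof}

Let $\sum^{(k)}$ denote a sum with its $k$ largest terms deleted. The next lemma requires no independence.

\begin{lemma}\label{lem:trim}
Suppose that $s_j\asymp y_j$ for $j$ in a nonrandom set $I$. Let $k\in\{0,1,2\}$ and $|I|>k$.

(i) $\sum^{(k)}1/s_j\asymp\sum^{(k)}1/y_j$.

(ii) Omit any $k$ elements of $I$, possibly chosen at random. Let the $b_j$ be zero on these elements, be proportional to $1/s_j$ on the rest, and sum to one. Then $\sum_j\|b_j\|_p\le C_p$ for $d\ge d_p$. Consequently $\sum_jb_j\zeta_j=\cO(1)$ whenever $\zeta_j=\cO(1)$.
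\end{lemma}
\begin{proof}
Order $I$ by increasing $y_j$ and let $P=\sum_{j>k}1/y_j$. Then $\sum^{(k)}1/s_j\le\sum_{j>k}1/s_j=\cO(P)$.

For the reverse bound, split $I$ into its $k+1$ residue classes modulo $k+1$. Each class $K$ has $P_K=\sum_K1/y_j\ge P/(k+1)$. By Cauchy--Schwarz,
\[
\Big(\sum_K1/s_j\Big)^{-1}\le P_K^{-2}\sum_Ks_j/y_j^2=\cO(1/P).
\]
Deleting $k$ terms leaves at least one class intact, which proves (i).

For (ii), use $b_j\le1$ when $j\le k$. When $j>k$, use $b_j\le s_j^{-1}/\sum^{(k)}s_l^{-1}=\cO(1/(y_jP))$ and sum over $j$.
\end{proof}

\begin{lemma}\label{lem:scale}
The scales produced by Step~2 satisfy $s_j\asymp x_j$, and $\sum_ja_j^2\sigma_j^2=\cO(h_0)$.
\end{lemma}
\begin{proof}
\emph{Anchors.} For $i<j$, let $w_{ij}=\sigma_i^2+\sigma_j^2$. The pair $\{i,j\}$ is selected only if $\MS_1(X_1-X_2)/\MS_1(X_i-X_j)\ge1$. By Lemma~\ref{lem:batch} and Markov's inequality, this has probability at most $C_p(\sigma_2^2/w_{ij})^p$. Units $2,\dots,j$ have variance at most $w_{ij}$, so $\psi(w_{ij})\le2w_{ij}/(j-1)$. With $w_0=\sigma_A^2+\sigma_B^2$ and $p\ge3$, we obtain
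\begin{equation}\label{eq:anchor}
\E\big(\psi(w_0)/\sigma_2^2\big)^p\le2^pC_p\sum_{j\ge2}(j-1)^{1-p}\le2^{p+1}C_p .
\end{equation}
Conditionally on the first batch, Lemma~\ref{lem:batch} shows that the scales in Step~1 satisfy $s_j\asymp\sigma_j^2+w_0$, including for $j\in\{A,B\}$.

\emph{One update.} Suppose that $s_j\asymp\sigma_j^2+w$ for a nonrandom $w$, and let $b_j$ be the weights in $\bar X$. Lemma~\ref{lem:trim} gives $h(s)\asymp\psi(w)$. It also bounds the conditional variance $\nu$ of $\bar X$ in the new batch:
\begin{equation}\label{eq:nu}
\nu=\sum_jb_j^2\sigma_j^2=\frac{\sum_jb_j\sigma_j^2/s_j}{\sum_j1/s_j}\le h(s)\sum_jb_j\frac{\sigma_j^2}{s_j}=\cO(\psi(w)).
\end{equation}
The conditional variance $\nu_j$ of $X_j-\bar X$ satisfies $\nu_j\le2\sigma_j^2+2\nu$ and $\sigma_j^2\le2\nu_j+2\nu$. Let $s_j'$ be the updated scale in \eqref{eq:update}. The first inequality and Lemma~\ref{lem:batch} give $s_j'=\cO(\sigma_j^2+\psi(w))$. Moreover, $\nu_j/s_j'$, $\nu/s_j'$ and $\psi(w)/s_j'$ are all $\cO(1)$. The second inequality then gives $s_j'\asymp\sigma_j^2+\psi(w)$.

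\emph{Conclusion.} After two updates, $s_j\asymp\sigma_j^2+\psi(\psi(w_0))$ conditionally on the first batch. By \eqref{eq:h0} and \eqref{eq:anchor}, $\psi(\psi(w_0))\asymp h_0$, so $s_j\asymp x_j$ unconditionally. The last replacement in Step~2 preserves this, since $h(s)\asymp\psi(h_0)\le2h_0$. The second claim is \eqref{eq:nu} with $w=h_0$.
\end{proof}

\subsection{The estimated covariances}

Define $\Sigma_i^o$ from $\Sigma_i$ as in Step~4. Let $Q^o$, $\widehat Q$ and $\widehat Q^o$ be the form in \eqref{eq:bound} with $\Sigma_i$ replaced by $\Sigma_i^o$, $\widehat\Sigma_i$ and $\widehat\Sigma_i^o$. The eigenvalues of a symmetric Toeplitz matrix, and of any block-diagonal truncation of it, lie between the infimum and the supremum of the function that generates it.

\begin{lemma}\label{lem:form}
There are nonnegative random variables $\Delta_i=\cO(d^{-1/2})$ such that, with $\Xi(W)=\sum_i\Delta_i^2x_i|W_i|^2$,
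\[
|(\widehat Q-Q)(W,U)|\le\Xi(W)^{1/2}N(U)^{1/2}
\]
for all balanced $W$ and $U$. The same bound holds for $\widehat Q^o-Q^o$.
\end{lemma}
\begin{proof}
Let $e_i=\widehat f_i-f_i$, write $|e|_\infty=\sup_\omega|e(\omega)|$, and let $\nu=\sum_ja_j^2\sigma_j^2=\cO(h_0)$. Truncation to $[s/d,ds]$ is $1$-Lipschitz and moves a number $u\ge0$ by at most $s/d+u^2/(ds)$.

\emph{Units outside a dominant pair.} The sets $\{i\}$, $I$ and $J$ are disjoint, so $\widetilde f_i$ has conditional mean $f_i$. The conditional variances of $\bar X_I$ and $\bar X_J$ are at most $64\nu$. Set $\delta_i=|e_i|_\infty/x_i$ when $i$ is outside a dominant pair, and $\delta_i=0$ otherwise. Lemmas~\ref{lem:batch} and \ref{lem:scale} give $\delta_i=\cO(d^{-1/2})$.

\emph{A dominant pair $\{k,l\}$.} All bounds in this part are on the event that such a pair exists. Both shares lie in $(3/8,1/2]$. Hence $\sigma_k^2+\sigma_l^2\le8\nu$, and $s_k$ and $s_l$ are within constant factors of $(\sum_j1/s_j)^{-1}\asymp h_0$. Lemma~\ref{lem:batch} gives $|\widetilde g-f_k-f_l|_\infty=\cO(h_0/\sqrt d)$. The final truncation therefore moves $\widetilde f_k$ and $\widetilde f_l$ by $\cO(h_0/d)$, and
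\begin{equation}\label{eq:sum}
|e_k+e_l|_\infty=\cO(h_0/\sqrt d).
\end{equation}

Suppose that $J$ is not empty, and let $\nu_J$ be the conditional variance of $\bar X_J$. The statistic $F[X_k-X_l,X_k-\bar X_J]$ has conditional mean $f_k$, and truncating it to $[0,\widetilde g]$ adds at most $|\widetilde g-f_k-f_l|$ to its error. Thus
\begin{equation}\label{eq:split}
|e_k|_\infty/\sqrt{h_0(h_0+\nu_J)}=\cO(d^{-1/2}).
\end{equation}
Let $\pi_J=\sum_J1/x_j\le2/h_0$. If the $b_j$ are the weights in $\bar X_J$, Lemma~\ref{lem:trim}(ii) with two omitted elements gives
\begin{equation}\label{eq:nupi}
\nu_J\pi_J=\Big(\sum_jb_j\frac{\sigma_j^2}{s_j}\Big)\Big(\sum_jb_j\frac{s_j}{x_j}\Big)=\cO(1).
\end{equation}

Let $E_i=\widehat\Sigma_i-\Sigma_i$, or its block truncation. The pair contributes
\[
W_l'(E_k+E_l)U_l+(W_k+W_l)'E_kU_k-W_l'E_k(U_k+U_l)
\]
to the bilinear form. Now $|W_i|^2\le N(W)/h_0$ for every $i$, and balance gives $|W_k+W_l|^2\le\pi_JN(W)$. The same holds for $U$. The contribution is therefore at most $\delta_0N(W)^{1/2}N(U)^{1/2}$ in absolute value, where
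\[
\delta_0=|e_k+e_l|_\infty/h_0+2|e_k|_\infty\sqrt{\pi_J/h_0}=\cO(d^{-1/2})
\]
by \eqref{eq:sum}--\eqref{eq:nupi}. If $J$ is empty, then $\pi_J=0$ and \eqref{eq:sum} suffices. Set $\delta_0=0$ if there is no dominant pair. Cauchy--Schwarz now gives the lemma with $\Delta_i^2=2\delta_i^2+2\delta_0^2$.
\end{proof}

Let $W^o$ minimize $Q^o$ over $\cW(v)$, using all units. Both this problem and the one in Step~4 separate across blocks, and their solutions vanish on blocks where $v=0$. Since $T_0+d\le m$, both $W^o$ and $\widehat W^o$ vanish for $t\le T_0$. In particular, $W^o$ vanishes on the units that were set aside.

\begin{lemma}\label{lem:crude}
For $d$ above a universal constant, $\sum_i\big\|x_i|\widehat W_i^o|^2\big\|_2\le Cd^5N(W^o)$.
\end{lemma}
\begin{proof}
By Minkowski's inequality it suffices to treat one block, so restrict all arrays to that block. Let $G=\sum_is_i|W_i^o|^2$, so that $\|G\|_p\le C_pN(W^o)$. The eigenvalues of $\widehat\Sigma_i^o$ lie in $[s_i/d,ds_i]$, and so $\widehat Q^o(\widehat W^o)\le\widehat Q^o(W^o)\le dG$.

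The first-order conditions state that $(\widehat\Sigma_i^o\widehat W_i^o)_t$ equals a common multiplier $\phi_t$ for all $i\in\cC_t$. With $P_t=\sum_{i\in\cC_t}1/s_i$,
\[
\phi_t^2P_t\le\sum_i|\widehat\Sigma_i^o\widehat W_i^o|^2/s_i\le d\,\widehat Q^o(\widehat W^o)\le d^2G .
\]
Solving these conditions for the untreated coordinates of $\widehat W_i^o$ bounds their norm by $(d/s_i)(\sum_{t\le m_i}\phi_t^2)^{1/2}+d^2|v_i|$. Therefore, with $b_{it}=1\{i\in\cC_t\}/(s_iP_t)$,
\[
x_i|\widehat W_i^o|^2\le2d^4\,G\,\frac{x_i}{s_i}\sum_tb_{it}+3d^4x_i|v_i|^2 .
\]
Take $L^2$ norms and sum over $i$. Apply H\"older's inequality and Lemma~\ref{lem:trim}(ii) for each of the at most $d$ periods in the block, and use $|v_i|\le|W_i^o|$.
\end{proof}

\subsection{Completing the proof}

Both $Q$ and $Q^o$ lie between $N_0/\kappa$ and $(2q+1)N_0$.

\emph{The cost of cutting time into blocks.} In this paragraph, sums run over all units. Let $D=W^o-W^*$. Optimality gives $Q^o(W^o,D)=Q(W^*,D)=0$, so $Q^o(D)=(Q-Q^o)(W^*,D)$. The matrix $\Sigma_i-\Sigma_i^o$ has norm at most $(2q+1)\sigma_i^2$, and its nonzero columns correspond to the $q$ periods on each side of a cut. Hence $N_0(D)\le C\beta_o$, where $\beta_o$ is the part of $N_0(W^*)$ that comes from those periods. Each period is that close to a cut for at most $2q$ offsets. It follows that
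\begin{equation}\label{eq:cut}
\frac1d\sum_oN_0(W^o-W^*)\le CV^*/d,\qquad N_0(W^o)\le CV^*.
\end{equation}

\emph{The cost of estimating the covariances.} Now let $D=\widehat W^o-W^o$. Optimality gives $Q^o(D)=(Q^o-\widehat Q^o)(\widehat W^o,D)$. Lemma~\ref{lem:form} and \eqref{eq:norms} yield
\begin{equation}\label{eq:basic}
N(D)\le9\kappa^2\,\Xi(\widehat W^o).
\end{equation}
Let $c=1/(6\kappa)$, and split the units according to whether $\Delta_i\le c$:
\[
\Xi(\widehat W^o)\le2\,\Xi(W^o)+2c^2N(D)+\sum_i\Delta_i^2\,1\{\Delta_i>c\}\,x_i|\widehat W_i^o|^2 .
\]
By \eqref{eq:basic}, the middle term is at most $\Xi(\widehat W^o)/2$. The first term has expectation at most $CV^*/d$. For the last term, note that
\[
\|\Delta_i^21\{\Delta_i>c\}\|_2\le c^{-10}\|\Delta_i^{12}\|_2\le Cd^{-6}.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:crude}, its expectation is also at most $CV^*/d$. Thus $\E\,\Xi(\widehat W^o)$ and $\E N(D)$ are at most $CV^*/d$. By convexity and \eqref{eq:cut},
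\begin{equation}\label{eq:final}
\E\,Q(\widehat W-W^*)\le CV^*/d,\qquad \E\,\Xi(\widehat W)\le CV^*/d .
\end{equation}

\emph{The three claims.} The array $\widehat W\in\cW(v)$ depends only on periods up to $T_0-q$ and vanishes for $t\le T_0$. It is therefore independent of the errors that it multiplies. Conditionally on those early periods, $\widehat\theta-\theta$ has mean zero and variance $Q(\widehat W)=V^*+Q(\widehat W-W^*)$. Since $d\ge m/(20q+12)$, part (i) follows from \eqref{eq:final}.

Lemma~\ref{lem:form} gives $\E|\widehat V-Q(\widehat W)|\le\{\E\,\Xi(\widehat W)\,\E N(\widehat W)\}^{1/2}\le CV^*/\sqrt d$, which with \eqref{eq:final} proves (ii).

With Gaussian errors, the conditional coverage probability is $2\Phi(z\sqrt u)-1$, where $u=\widehat V/Q(\widehat W)$. This differs from $2\Phi(z)-1$ by at most $z|u-1|\le z|\widehat V-Q(\widehat W)|/V^*$, which proves (iii). \qed

\section{Proofs of Propositions \ref{prop:ridge} and \ref{prop:simple}}\label{app:other}

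\begin{proof}[Proof of Proposition~\ref{prop:ridge}]
The modified statistics estimate $f_i+\eta\sigma_i^2$, which lies between $\eta\sigma_i^2$ and $(2q+2)\sigma_i^2$. Appendix~\ref{app:main} therefore applies with $Q_\eta=Q+\eta N_0$ in place of $Q$. It gives unbiasedness and
\[
\E(\widehat\theta_\eta-\theta)^2=\E\,Q(\widehat W)\le\E\,Q_\eta(\widehat W)\le(1+C_2/m)\min_{\cW(v)}Q_\eta .
\]
Adding any finite number of untreated periods before period~1 changes neither $\widehat W$ nor any step of that argument. Passing to the limit, we may take the infimum over square-summable arrays on $\{\dots,T-1,T\}$ that satisfy the constraints of $\cW(v)$. We now construct such an array. Here $N_0$ sums over all units, $C$ may depend on $H$, and finite arrays are extended by zero.

Let $\tau-1$ be the last period in which $v$ is nonzero. Set $W^0_{it}=W^*_{it}-W^*_{i\tau}$ for $\max\{1,\tau-H\}\le t<\tau$, and $W^0_{it}=0$ otherwise. A unit treated before $\tau$ has $W^*_{i\tau}=0$, so $W^0\in\cW(v)$. Assumption~\ref{as:weak} gives
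\begin{equation}\label{eq:diff}
\sum_{i,t}\sigma_i^2(W_{it}-W_{i,t+1})^2\le\kappa Q(W)
\end{equation}
for every $W$. Hence $N_0(W^0)\le\kappa H^2V^*$. The array $D=W^*-W^0$ has $Q(D)=Q(W^0)-V^*\le CV^*$.

For $r\in(0,1)$, let $(MD)_{it}=(1-r)\sum_{l\ge0}r^lD_{i,t+l}$ and $U=D-MD$. Because the filter looks forward, $U$ vanishes on treated observations. It also sums to zero in each period, so $W^0+U$ satisfies the constraints. On the unit circle, the transfer function $M(z)=(1-r)/(1-rz)$ obeys
\[
|1-M(z)|\le\min\{1,\ |1-z|/(1-r)\},
\]
and the average of $|M|^2$ is at most $1-r$. The displayed bound and \eqref{eq:diff} give $Q(U)\le Q(D)$ and $N_0(U)\le CV^*/(1-r)^2$. The Fourier transform of $W_i^0$ has squared modulus at most $H|W_i^0|^2$. Cauchy--Schwarz in the frequency domain thus gives
\[
|Q(W^0,MD)|\le\{(2q+1)H(1-r)N_0(W^0)\,Q(D)\}^{1/2}\le C(1-r)^{1/2}V^*.
\]
Since $Q(W^0+U)\le Q(W^0+D)+2|Q(W^0,MD)|$, we conclude that
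\[
Q_\eta(W^0+U)\le\{1+C(1-r)^{1/2}+C\eta(1-r)^{-2}\}V^*.
\]
Take $1-r=\eta^{2/5}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:simple}]
Let $A_t=\sum_iv_{it}^2\sigma_i^2$ and $V_t=(\sum_{\cC_t}\sigma_j^{-2})^{-1}$, so that $V^*=\sum_t(A_t+c_t^2V_t)$. The weights are independent of the errors after period $m$. Hence $\widetilde\theta$ is unbiased, with mean squared error $\sum_t(A_t+c_t^2\,\E\sum_jb_{jt}^2\sigma_j^2)$.

Fix $t$ with $c_t\neq0$, and drop $t$ from $S_{jt}$ and $b_{jt}$. Given the errors of all other units, $S_j/(c_t^2\sigma_j^2)$ is noncentral $\chi_m^2$, which is a mixture of central $\chi_k^2$ laws with $k\ge m$. Also, $b_j=1/(1+\rho S_j)$ for a fixed $\rho\ge0$. If $S\sim u\chi_k^2$, integration by parts gives
\[
\E g(S)=u\,\E[(k-2)g(S)/S+2g'(S)].
\]
Take $g(S_j)=S_jb_j^2$, for which $g'\ge-b_j^2$. This yields $\E S_jb_j^2\ge(m-4)c_t^2\sigma_j^2\,\E b_j^2$.

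The $b_j$ minimize $\sum_jS_jb_j^2$ among weights that sum to one. Comparing them with $b_j^*=V_t/\sigma_j^2$ gives
\[
(m-4)\,c_t^2\,\E\sum_jb_j^2\sigma_j^2\le\sum_j(b_j^*)^2\,\E S_j\le m(c_t^2V_t+\Gamma A_t).
\]
Summing over $t$ completes the proof.
\end{proof}

\section{Proofs of Propositions \ref{prop:lower} and \ref{prop:floor}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Call the treated unit $0$, and let there be $n_0$ comparison units. Take $\lambda_t=0$ for $t\le m$ and $Y_{0T}(1)=Y_{0m}$. Then $\theta=-\lambda_T-\varepsilon_{0T}$, and $\varepsilon_{0T}$ is independent of the data.

Draw the precisions $p_j=\sigma_j^{-2}$ of the comparison units independently from the density proportional to $p^{-2}$ on $[1,L]$. Each error vector $e\in\mathbb R^k$, where $k=m+1$, is then a scale mixture of normals. By spherical symmetry, the Fisher information about $\lambda_T$ in one unit is
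\[
\mathcal I=\E\big[e_k^2\,\E[p\mid e]^2\big]=\frac{\E p}{k}\,\E^*[u(e)],\qquad u(e)=\E\big[\,p|e|^2\mid e\,\big].
\]
Here $\E^*$ reweights by $p$, so that $\log p$ is uniform on $[0,\log L]$.

The van Trees inequality (Gill and Levit, 1995) states that, under a $N(0,B)$ prior on $\lambda_T$, every estimator of $\lambda_T$ has mean squared error at least $(n_0\mathcal I+1/B)^{-1}$. On the other hand, $\E V^*=\sigma_0^2+\E(\sum_jp_j)^{-1}$. Letting $B\to\infty$, $\sigma_0\to0$ and then $n_0\to\infty$ gives $R\ge\E p/\mathcal I=k/\E^*[u(e)]$.

Now $u(e)$ is the mean of the density proportional to $y^{k/2-2}\exp(-y/2)$ on $[|e|^2,L|e|^2]$. Under $\E^*$, these endpoints tend in probability to $0$ and $\infty$ as $L\to\infty$. Hence $u(e)\to\max\{k-2,0\}$ in probability. After subtracting the left endpoint, this density has a decreasing likelihood ratio with respect to $\chi^2_{k+2}$. So $u(e)\le|e|^2+k+2\le p|e|^2+k+2$, where $p|e|^2\sim\chi_k^2$. Uniform integrability gives $\E^*[u(e)]\to\max\{k-2,0\}$, and the result follows.
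\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
Call the treated unit $0$ and set $Y_{0t}(1)=0$, so that $\theta=-Y_{0T}(0)$. Let the $u_{it}$ be independent standard normals. Let $r_t$ be an independent Gaussian random walk with $r_0=0$ and step variance $\delta=1/(16(m+1)^2)$. Consider the two models
\[
P_1:\ Y_{it}(0)=\ell_t+u_{it}+r_t1\{i=1\},\qquad P_2:\ Y_{it}(0)=\ell_t+u_{it}-r_t1\{i=2\}.
\]
Both have $q=1$. In both, a two-period DID against the comparison unit without the random walk shows that $V^*\le4$.

Set $\ell_t=0$ for $t\le m$, and draw the later $\ell_t$ independently from $N(0,B)$ with $B=16\delta T^2$. Starting from $P_2$, shift $u_{1t}$ and $u_{2t}$ by $r_t$ for $t\le m$, and shift $\ell_t$ by $r_t$ for $t>m$. This turns the law of $(r,\text{data},\theta)$ under $P_2$ into the law of $(r,\text{data},\theta-r_T)$ under $P_1$. The Kullback--Leibler divergence of the shift is at most $\delta m^2+\delta T^2/B\le1/8$. By Pinsker's inequality, the two laws are within $1/4$ in total variation.

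Let $\mathcal E=\{|\widehat\theta-\theta|<|r_T|/2\}$. This event is disjoint from $\{|\widehat\theta-\theta+r_T|<|r_T|/2\}$, so $P_1(\mathcal E)+P_2(\mathcal E)\le5/4$. In one of the models, $\mathcal E$ therefore fails with probability at least $3/8$. Since $P(|r_T|<\sqrt{\delta T}/4)\le1/5$, the mean squared error in that model is at least $(3/8-1/5)\,\delta T/64>\delta T/400$. This is an average over $\ell$, so the bound holds for some fixed $\ell$. Take $c_m=\delta/1600$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Altonji, J. G. and Segal, L. M. (1996). Small-sample bias in GMM estimation of covariance structures. \emph{Journal of Business \& Economic Statistics} 14.
\item Borusyak, K., Jaravel, X. and Spiess, J. (2024). Revisiting event-study designs: Robust and efficient estimation. \emph{Review of Economic Studies} 91.
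\item Carroll, R. J. and Cline, D. B. H. (1988). An asymptotic theory for weighted least-squares with weights estimated by replication. \emph{Biometrika} 75.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics} 34.
\item Chaudhuri, S. (2026). Targeted feasible generalized least squares. arXiv:2611.35281.
\item Chen, X., Sant'Anna, P. H. C. and Xie, H. (2025). Efficient difference-in-differences and event study estimators. arXiv:2506.17729.
\item Chierichetti, F., Dasgupta, A., Kumar, R. and Lattanzi, S. (2014). Learning entangled single-sample Gaussians. \emph{ACM-SIAM Symposium on Discrete Algorithms}.
\item Compton, S. and Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. \emph{ACM Symposium on Theory of Computing}.
\item Fuller, W. A. and Rao, J. N. K. (1978). Estimation for a linear regression model with unknown diagonal covariance matrix. \emph{Annals of Statistics} 6.
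\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.
\item Graybill, F. A. and Deal, R. B. (1959). Combining unbiased estimators. \emph{Biometrics} 15.
\item Grubbs, F. E. (1948). On estimating precision of measuring instruments and product variability. \emph{Journal of the American Statistical Association} 43.
\item Hansen, C. B. (2007). Generalized least squares inference in panel and multilevel models with serial correlation and fixed effects. \emph{Journal of Econometrics} 140.
\item Harmon, N. A. (2024). Difference-in-differences and efficient estimation of treatment effects. Working paper.
\item Hausman, J. and Kuersteiner, G. (2008). Difference in difference meets generalized least squares: Higher order properties of hypotheses tests. \emph{Journal of Econometrics} 144.
\item Marcus, M. and Sant'Anna, P. H. C. (2021). The role of parallel trends in event study settings: An application to environmental economics. \emph{Journal of the Association of Environmental and Resource Economists} 8. arXiv:2009.01963.
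\item Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16.
\item Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{International Mathematics Research Notices} 2015.
\end{list}
\end{document}
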